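# Exponential convergence and the four universal rates of pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Ying and Zhou asked under what conditions online pairwise learning converges exponentially fast. We study this question for the misclassification error, with constants allowed to depend on the distribution. Our main theorem concerns a learner that sees noise-free binary labels on all pairs of $T$ independent points, where the label of a point paired with itself is fixed. For every nontrivial hypothesis class satisfying a standard measurability condition, the best possible rate is exponential, $o(1/T)$, $1/T$, or arbitrarily slow. Three combinatorial conditions determine which case holds, and the matching lower bounds hold for infinitely many $T$. The second rate does not occur in univariate learning from random examples, but it does occur for simple similarity and ranking classes. The theorem also covers triplets and all higher orders. In addition, we prove that on a compact domain the last iterate of the online kernel algorithm with the hinge loss has exponentially small excess misclassification error. This allows label noise, and requires a minimizer of the hinge risk in the RKHS, step sizes proportional to $1/t$, and a small regularization parameter.

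**Keywords** Pairwise learning · Online learning · Universal rates · Exponential convergence · RKHS

**Mathematics Subject Classification** 68Q32 · 68T05 · 62H30 · 62L20

## 1 Introduction

Let $z_t=(x_t,y_t)$, $t=1,\dots,T$, be independent examples from an unknown distribution $\rho$ on $\mathcal X\times\mathcal Y$. In pairwise classification, each two examples receive a label $r(y,y')\in\{\pm1\}$, and the task is to predict this label from $(x,x')$. In metric learning the label says whether $y=y'$. In ranking it says whether $y\ge y'$. A sample thus provides about $T^2$ labels, which are strongly dependent.

Let $K$ be a Mercer kernel on $\mathcal X^2$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and let $\kappa^2=\sup_\xi K(\xi,\xi)$. The hinge risk and its local empirical version are
$$
\mathcal E(f)=\mathbb E\big(1-r(y,y')f(x,x')\big)_+,\qquad 
\widehat{\mathcal E}^t(f)=\frac1{t-1}\sum_{j<t}\big(1-r(y_t,y_j)f(x_t,x_j)\big)_+ .
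$$
A subscript $\lambda$ means that $\frac\lambda2\|f\|_K^2$ is added. Guo, Ying and Zhou [8] analyzed the online subgradient algorithm
$$
f_2=0,\qquad f_{t+1}=f_t-\eta_t\nabla\widehat{\mathcal E}^t_\lambda(f_t),\quad t\ge2. \tag{1}
$$
They obtained polynomial rates for its last iterate and asked which conditions on the step sizes and the hypothesis space give an exponential rate.

Such a rate cannot be expected in general for the RKHS distance. For $\lambda>\kappa^2$, for instance, the minimizer of $\mathcal E_\lambda$ is $\lambda^{-1}\mathbb E[r(y,y')K_{(x,x')}]$, so one is estimating a mean. We therefore consider the misclassification error. We also ask the question for all algorithms at once: which pairwise hypothesis classes permit exponential convergence, and what is the best rate for the others?

We answer this completely for noise-free labels, in the universal learning framework of Bousquet, Hanneke, Moran, van Handel and Yehudayoff [4]. They proved that univariate classification has three optimal rates. We show that pairwise classification has four. Exponential convergence depends on the behavior of the class on all pairs. The other three rates are distinguished by its behavior on *lines*, that is, sets of pairs with one argument fixed. We then return to algorithm (1) and give conditions under which it converges exponentially.

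Section 2 states the results, and Section 2.1 compares them with earlier work. Section 3 contains the proofs. Section 4 lists some open questions.

## 2 Learning model and main results

We treat tuples of any fixed order $q\ge2$; pairwise learning is the case $q=2$. Let $\mathcal X$ be a Polish space, and let $\Delta\subset\mathcal X^q$ be the set of tuples with a repeated entry. Since comparing an object with itself has a known outcome, we set all hypotheses, targets and final predictors equal to $1$ on $\Delta$.

A *hypothesis class* is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of real functions on $\mathcal X^q$, where $\Theta$ is Polish and $(\theta,\xi)\mapsto f_\theta(\xi)$ is Borel. For a finite set $S\subset\mathcal X$, a labelling $g:S^q\to\{\pm1\}$ is *separable* if some $f\in\mathcal F$ has zero hinge loss on it, that is, $gf\ge1$ on $S^q$. For a $\{\pm1\}$-valued class this is ordinary consistency. For a ball of $\mathcal H_K$ it is a margin condition.

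**Definition 1** A *problem* $(\mu,g)$ consists of a Borel probability measure $\mu$ on $\mathcal X$ and a Borel target $g:\mathcal X^q\to\{\pm1\}$. It is *realizable* if the labelling that $g$ induces on every finite i.i.d. sample from $\mu$ is almost surely separable. A *learner* receives i.i.d. points $x_1,\dots,x_T$ and all labels $g(x_{i_1},\dots,x_{i_q})$. It returns a predictor $h_T:\mathcal X^q\to\{\pm1\}$, whose error is
$$
\mathcal R(h_T)=\mu^q\{\xi:h_T(\xi)\ne g(\xi)\}.
$$

Learners are universally measurable and may be randomized. In the notation of Section 1, noise-free means that $r(y,y')=g(x,x')$ almost surely. Like algorithm (1), a learner has access to the outputs only through the pair labels.

By a union bound, a problem is realizable whenever $\inf_{f\in\mathcal F}\mu^q\{gf<1\}=0$. All problems used in our lower bounds satisfy this condition as well.

The *line* with direction $i\in\{1,\dots,q\}$ and anchor $a\in\mathcal X^{q-1}$ consists of the tuples obtained by inserting a point of $\mathcal X$ into $a$ at position $i$. A finite list of labelled tuples is *feasible* if it extends to a separable labelling of $S^q$, where $S$ is the set of points occurring in the list.

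**Definition 2** A *tree* assigns a node to every depth $D\ge1$ and every history $\omega_{<D}=(\omega_1,\dots,\omega_{D-1})$. A node is a list of tuples whose length depends only on $D$, and $\omega_D$ ranges over all sign vectors of that length. For every branch $\omega$ and every $D$, the first $D$ nodes on the branch, labelled by $\omega_1,\dots,\omega_D$, must form a feasible list.

- In a *Littlestone tree*, every node is a single tuple.
- A *line tree* is a Littlestone tree whose tuples all lie on one line.
- In a *fan tree*, each node at depth $D$ consists of $D$ tuples on a common line. The line may vary from node to node, but its direction is fixed.

All trees in this paper are infinite. A fan tree yields a Littlestone tree: keep the first tuple of each node and label the others $+1$. Hence exactly one case of the following theorem applies to each class. Call $\mathcal F$ *nontrivial* if some finite set has two different separable labellings.

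**Theorem 1** *Let $q\ge2$ and let $\mathcal F$ be a nontrivial hypothesis class. In each case below, the upper bound means that one learner satisfies it for every realizable problem, with constants depending on the problem. The lower bound means that for every learner there is a realizable problem for which it holds for infinitely many $T$.*

*(i) If $\mathcal F$ has no Littlestone tree, the upper bound is $\mathbb E\mathcal R(h_T)\le Ce^{-cT}$ with $c>0$. The lower bound is $\mathbb E\mathcal R(h_T)\ge e^{-c'T}$ for some $c'$.*

*(ii) If $\mathcal F$ has a Littlestone tree but neither a line tree nor a fan tree, the upper bound is $\mathbb E\mathcal R(h_T)=o(1/T)$. The lower bound is $\mathbb E\mathcal R(h_T)\ge\varepsilon_T/T$, for any prescribed sequence $\varepsilon_T\to0$.*

*(iii) If $\mathcal F$ has a line tree but no fan tree, the upper bound is $\mathbb E\mathcal R(h_T)\le C/T$. The lower bound is $\mathbb E\mathcal R(h_T)\ge(2q)^{1-q}/(64T)$.*

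*(iv) If $\mathcal F$ has a fan tree, the lower bound is $\mathbb E\mathcal R(h_T)\ge\varepsilon_T$, for any prescribed sequence $\varepsilon_T\to0$.*

In particular, a class that can be learned at rate $1/(T\log\log T)$ can be learned exponentially fast. The lower bounds apply to the last iterate of every online algorithm in this model, whatever its step sizes or memory.

Here are examples of the last three cases, with $q=2$ and $\{\pm1\}$-valued hypotheses.

*Small clusters.* Let $\mathcal F$ consist of the equivalence relations on $\mathbb N$ whose classes have at most $s$ elements, where $s\ge2$. The pairs $(2D-1,2D)$ can be labelled freely, so they form a Littlestone tree. A line contains at most $s$ positive pairs, which excludes line trees and fan trees. The optimal rate is $o(1/T)$. Without the bound on class sizes there is a fan tree, and the rate is arbitrarily slow.

*Local re-ranking.* Let $\mathcal F$ consist of the linear orders of $\mathbb N$ in which $x$ precedes $x'$ whenever $x'-x>s$, where $s\ge1$. The same pairs form a Littlestone tree, and each line has at most $2s$ undetermined labels. The optimal rate is again $o(1/T)$.

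*Monotone comparisons.* On $\mathcal X=[0,1]$, label $(x,x')\notin\Delta$ positively when $x'\le\varphi(x)$, where $\varphi$ is continuous and nondecreasing. Off the diagonal, labels are monotone along each line, so there is no fan tree. Bisection on the line $x=0$ gives a line tree. The optimal rate is $1/T$.

For kernel classes, Theorem 1 takes a concrete form. Let $\operatorname{rk}(K)$ be the supremum, over all lines $L$, of $\dim\operatorname{span}\{K_\xi:\xi\in L\setminus\Delta\}$.

**Corollary 2** *Let $q=2$, let $\mathcal X\subset\mathbb R^d$ be compact, and let $K$ be a Mercer kernel on $\mathcal X^2$.*

*(a) Every ball $\{f:\|f\|_K\le R\}$ can be learned at an exponential rate.*

*(b) Suppose that $d\ge2$, that $\mathcal X$ is convex with nonempty interior, and that $K(\xi,\xi)>0$ for $\xi\notin\Delta$. Then $\mathcal F=\mathcal H_K$ is in case (i) if $\operatorname{rk}(K)=1$, in case (iii) if $2\le\operatorname{rk}(K)<\infty$, and in case (iv) if $\operatorname{rk}(K)=\infty$. The first possibility occurs only when all $K_\xi$ with $\xi\notin\Delta$ are proportional.*

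In the setting of (b), then, no condition on the RKHS alone gives exponential convergence, apart from rank one. The next theorem shows that it is enough for the minimal hinge risk to be attained in the RKHS. It allows label noise and does not use the convention on $\Delta$. Write
$$
f_\rho(x,x')=\mathbb E[r(y,y')\mid x,x'],\qquad f_c=\operatorname{sign}f_\rho,\qquad \mathcal R_\rho(f)=\mathbb P\{\operatorname{sign}f(x,x')\ne r(y,y')\},
$$
with $\operatorname{sign}0=1$.

**Theorem 3** *Let $\mathcal X\subset\mathbb R^d$ be compact, let $K$ be a Mercer kernel on $\mathcal X^2$, and suppose that $\mathcal E(f^*)=\mathcal E(f_c)$ for some $f^*\in\mathcal H_K$. Then there is $\lambda_0=\lambda_0(\rho,K)>0$ with the following property. If $0<\lambda\le\lambda_0$ and $\eta_t=\alpha/t$ with $0<\alpha\le2/\lambda$, then algorithm (1) satisfies*
$$
\mathbb P\{\mathcal R_\rho(f_{T+1})>\mathcal R_\rho(f_c)\}\le Ce^{-cT},
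$$
*where $C,c>0$ do not depend on $T$. If $\mathcal E(f^*)=0$, the same bound holds with $\lambda=0$ and any $\alpha>0$.*

This includes the case $f_c\in\mathcal H_K$ with the step sizes $1/(\lambda t)$ considered in [8]. The unregularized version needs no tuning.

### 2.1 Related work and discussion

Polynomial rates for pairwise learning are known in both the batch setting [6] and the online setting [3, 8, 13, 22]. Coregliano and Malliaris [7] developed PAC learning from all labelled tuples of a sample. They characterized agnostic learnability by the VC dimension of slices, which are our lines. Livni and Mansour [15] had used a similar dimension for uniform convergence. Graphs of bounded degree, which are close to our first example, appear in [7]. These works concern guarantees that are uniform over distributions. To our knowledge, the distribution-dependent rates had not been classified for any $q\ge2$.

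The closest result is the univariate trichotomy of [4], which builds on [2, 20]. Our separability condition treats $\mathcal F$ as a partial concept class [1], a notion studied in the universal framework in [12]. From [4] we take the Littlestone tree, the use of infinite games to find forbidden patterns, the voting argument in case (i), and the use of a random branch in lower bounds. Fan trees are their VC–Littlestone trees with each node confined to a line. When $q=1$ there is only one line, so case (ii) disappears. A rate $o(1/T)$ is known in the different model of active learning [9].

Applying [4] to disjoint pairs does not give Theorem 1. Each of the three examples above has an infinite VC–Littlestone tree on $\mathcal X^2$, so the univariate theorem gives no rate for it. Two new difficulties arise.

First, both points of a test pair may be new, in which case no label has been observed on either line through it. We predict one coordinate at a time, an idea used for kernel ridge regression in [18]. The later steps then learn from labels corrupted by the earlier ones. Robustness to a small fraction of wrong labels is known for VC classes [16], but with an additive term of order $1/T$ that would destroy case (ii). Lemma 3.2 replaces this term by one that can be $o(1/T)$.

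Second, a sample reveals labels of pairs that do not occur in the tree, and these may disclose the hidden branch. Lemma 3.3 controls this information. In case (ii), we apply the learner repeatedly to its own predictions and show that it must fail at one of $q$ different sample sizes.

For $\{\pm1\}$-valued classes, the criterion in case (i) remains relevant under arbitrary noise. Without a Littlestone tree, the theorem of Hanneke and Moran [10], applied to disjoint pairs, gives near-exponential rates for the excess error over the best hypothesis. With such a tree, Theorem 1 rules out $T^{-1-\delta}$ for every $\delta>0$.

Exponential univariate rates under margin assumptions appear in [14], in [5] for batch support vector machines, and in [17, 19] for stochastic gradient methods with smooth losses. Theorem 3 is a result of this type for algorithm (1). Its proof compares the last iterate with an earlier one, as in [21].

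## 3 Technical results and proofs

### 3.1 General technical results

We use two published results.

**Fact A** ([4, Theorem B.1]). Two players move alternately for infinitely many rounds, the first in Polish spaces and the second in countable sets. Suppose that the set of plays won by the second player is coanalytic, and that each such win is decided after finitely many rounds. Then one of the players has a universally measurable winning strategy.

**Fact B** ([11]). Let $U$ be finite and let $V\subset\{\pm1\}^U$ have VC dimension at most $k$. Join two elements of $V$ if they differ at exactly one point. This graph has an orientation with all out-degrees at most $k$.

The learners below are compositions of Borel maps and strategies from Fact A. They are therefore universally measurable, jointly in all their arguments.

A learner *of order $p$* is defined as in Definition 1, with $p$ in place of $q$. We write $g^{i,a}$ for the restriction of $g$ to the line with direction $i$ and anchor $a$, regarded as a function on $\mathcal X$. "Almost every $a$" refers to $\mu^{q-1}$.

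**Lemma 3.1** *There are procedures, depending only on $\mathcal F$, with the following properties for every realizable problem $(\mu,g)$.*

*(a) If there is no Littlestone tree, some learner of order $q$ has positive error with probability tending to $0$.*

*(b) If there is no line tree, there are learners $\mathsf B^{i,a}$ of order one such that, for every $i$ and almost every $a$, the error of $\mathsf B^{i,a}$ on the target $g^{i,a}$ is positive with probability tending to $0$.*

*(c) If there is no fan tree, a labelled sample of size $n$ determines an integer $k\ge1$ and learners $\mathsf A^{i,a}$ of order one. As $n\to\infty$, the integer $k$ is bounded in probability, and the following holds with probability tending to $1$. For every $i$, almost every $a$ and every $m\ge0$, the expected error of $\mathsf A^{i,a}$ on the target $g^{i,a}$, given $m$ fresh points, is at most $k/(m+1)$.*

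*Proof* Each type of tree defines a game. In round $D$, the first player presents a node of that type, and the second chooses its labels. For line trees and fan trees we use one game for each direction. In the line game, the anchor is part of the first move. The second player wins if the labelled list ever becomes infeasible.

The feasible lists of a given length form an analytic set, since they are the projection of a Borel set along $\Theta$. A winning strategy for the first player gives a tree of the relevant type. If there is no such tree, Fact A gives a measurable winning strategy $\sigma$ for the second player.

We feed random nodes to $\sigma$ while maintaining a finite play, initially empty. If the true labels of the current input equal the response of $\sigma$, we append this round to the play. Otherwise we discard the input. The inputs are as follows.

- In (a), they are disjoint tuples of sample points.
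- In (b), they are the tuples obtained by inserting independent points into the given anchor $a$.
- In (c), the $t$-th input is a group of $q-1+t$ fresh points. If the next round has number $D\le t$, the first $q-1+D$ of these points give the anchor and the $D$ inserted points.

By realizability, the play almost surely stays feasible. In (b) this holds for almost every $a$, by Fubini's theorem. Since $\sigma$ wins, only finitely many rounds are ever appended.

Call a play *final* if a fresh input extends it with probability zero. A play that is not final is almost surely extended at some later time. Thus the probability that the play after $t$ inputs is not final is at most the probability of an extension after time $t$. This tends to $0$.

For (a) and (b), predict the opposite of the response of $\sigma$. If the play is final, this predictor has error zero.

For (c), use as many inputs as the sample allows. In direction $i$, let $k_i$ be the number of the next round, and let $\phi_i(a;u_1,\dots,u_{k_i})$ be the response of $\sigma$ in that round. Put $k=\max_ik_i$. It is bounded in probability because the total number of extensions is almost surely finite. Suppose that all $q$ plays are final. Then, for almost every $a$, the labels that $g^{i,a}$ gives to $k_i$ independent points almost surely differ from the pattern $\phi_i$.

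For a finite set $U\subset\mathcal X$, let $V$ be the set of labellings of $U$ that differ from $\phi_i(a;\cdot)$ on every list of $k_i$ distinct points. Its VC dimension is less than $k_i$. Orient its graph by Fact B, using a fixed Borel order on $\mathcal X$ so that the orientation does not depend on how $U$ is listed.

Given labelled points $u_1,\dots,u_m$ and a test point $u$, the learner $\mathsf A^{i,a}$ repeats the label of $u$ if it has been seen. Otherwise it sets $U=\{u_1,\dots,u_m,u\}$ and considers the elements of $V$ that agree with the data. If there is one, it uses that one. If there are two, it uses the head of the edge joining them. If there is none, it predicts $1$.

The true labelling almost surely lies in $V$. Each wrong leave-one-out prediction among the $m+1$ points corresponds to a different edge leaving the true labelling. There are at most $k$ such edges, and exchangeability gives the bound $k/(m+1)$. □

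The next lemma combines a reliable learner $\mathsf A$ with a learner $\mathsf B$ that may be faster. The combination tolerates wrong labels and keeps the advantage of $\mathsf B$. We write $\mathsf A_m$ for the output of $\mathsf A$ on $m$ correctly labelled i.i.d. points.

**Lemma 3.2** *Given learners $\mathsf A,\mathsf B$ of order $p$ and an integer $n\ge1$, there is a procedure $\mathsf L_n(\mathsf A,\mathsf B)$, using $(2p+2)n$ points, with the following property. Suppose that a problem $(\mu,g)$ of order $p$ and a constant $C\ge1$ satisfy*
$$
\mathbb P\Big\{\mathcal R(\mathsf A_m)\le\frac C{m+1}\Big\}\ge\frac34\qquad\text{for all }m\ge0. \tag{2}
$$
*Let the labels be supplied by a fixed function $\tilde g$, where $\tilde g=g$ if $p>1$. Put*
$$
\tau=\mu^p\{\tilde g\ne g\},\qquad \pi=\mathbb E\min\{1,n\mathcal R(\mathsf B_n)\}.
$$
*Then the output has expected error, relative to $g$, at most $200\,C(\tau+\pi/n)$.*

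*Proof* Split the points into two training sets of size $n$ and two validation sets, each consisting of $n$ disjoint $p$-tuples. Let $\widetilde{\mathcal R}$ denote error relative to $\tilde g$, so that $|\widetilde{\mathcal R}-\mathcal R|\le\tau$.

*Step 1: candidates.* From the first training set take disjoint blocks of sizes $m_j=\lfloor n/(2j^2)\rfloor$, $j\ge1$. These sizes sum to at most $n$. Let $h_j$ be the output of $\mathsf A$ on block $j$, which may be empty. Call $j$ *good* if block $j$ has no wrong label and $\mathcal R(h_j)\le2Cj^2/n$.

Put $j_0=1+\lfloor\sqrt{2n\tau}\rfloor$. For $j\ge j_0$, block $j$ contains a wrong label with probability at most $m_j\tau\le1/4$. Since $m_j+1>n/(2j^2)$, assumption (2) shows that $j$ is good with probability at least $1/2$. These events are independent. The first good index $J\ge j_0$ therefore satisfies $\mathbb P\{J-j_0\ge l\}\le2^{-l}$, and hence
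$$
\mathbb EJ^2\le2j_0^2+6\le10(n\tau+1).
$$

*Step 2: selection.* Let $N_j$ count the disagreements of $h_j$ with $\tilde g$ on the first validation set. Let $\hat\jmath$ minimize $N_j+j$, and put $h=h_{\hat\jmath}$. Given the training data, $\mathbb Ee^{-N_j}\le e^{-n\widetilde{\mathcal R}(h_j)/2}$. Consequently,
$$
\mathbb E\exp\Big(\frac n2\widetilde{\mathcal R}(h)-N_{\hat\jmath}-\hat\jmath\Big)\le\sum_{j\ge1}e^{-j}<1.
$$
Apply Jensen's inequality and $N_{\hat\jmath}+\hat\jmath\le N_J+J$. As $J$ does not depend on the validation data,
$$
\mathbb E\widetilde{\mathcal R}(h)\le2\,\mathbb E\Big[\widetilde{\mathcal R}(h_J)+\frac Jn\Big]\le2\tau+\frac{6C}{n}\mathbb EJ^2\le62C\Big(\tau+\frac1n\Big). \tag{3}
$$

*Step 3: the faster learner.* Let $b$ be the output of $\mathsf B$ on the second training set. Return $b$ if it agrees with $\tilde g$ on the entire second validation set, and return $h$ otherwise.

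Put $\tilde\pi=\mathbb E\min\{1,n\widetilde{\mathcal R}(b)\}$. The second training set contains a wrong label with probability at most $n\tau$, so $\tilde\pi\le\min\{1,\pi+2n\tau\}$. The event that $b$ is rejected is independent of $h$ and has probability at most $\tilde\pi$. Using $u(1-u)^n\le\min\{u,1/n\}$ and (3), we bound the expected error of the output relative to $\tilde g$ by
$$
\frac{\tilde\pi}n+62C\tilde\pi\Big(\tau+\frac1n\Big)\le62C\tau+63C\Big(\frac\pi n+2\tau\Big).
$$
Adding $\tau$ proves the claim. □

We can now pass from lines to the whole product space.

**Theorem 4** *If $\mathcal F$ has no fan tree, there is a learner $\mathsf W$ of order $q$ such that $(m+1)\mathcal R(\mathsf W_m)$ is bounded in probability for every realizable problem. If $\mathcal F$ also has no line tree, this quantity tends to $0$ in probability.*

*Proof* Put $n=\lfloor m/(4q+4)\rfloor$, and return a constant predictor if $n=0$. Otherwise take disjoint subsamples $U_0,\dots,U_q$, each of size $4n$. Use $U_0$ to obtain $k$ and the learners $\mathsf A^{i,a}$ of Lemma 3.1(c). Let $\Gamma$ be the event on which their guarantee holds. On $\Gamma$, Markov's inequality gives (2) with $C=4k$ for almost every line.

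If there is no line tree, take $\mathsf B^{i,a}$ from Lemma 3.1(b). Otherwise let $\mathsf B^{i,a}$ be constant. Define
$$
\pi_n=\max_i\int\mathbb E\min\{1,n\mathcal R(\mathsf B^{i,a}_n)\}\,d\mu^{q-1}(a),
$$
where the error is relative to $g^{i,a}$. We always have $\pi_n\le1$. If there is no line tree, then $\pi_n\to0$ by dominated convergence.

Set $g_0=g$ and define functions $g_1,\dots,g_q$ on $\mathcal X^q$ successively. On each line of direction $i$, let $g_i^{i,a}$ be the output of $\mathsf L_n(\mathsf A^{i,a},\mathsf B^{i,a})$ on the points $U_i$, with labels supplied by $g_{i-1}^{i,a}$.

To evaluate $g_i(\xi)$, we need $g_{i-1}$ only at tuples obtained by replacing coordinate $i$ of $\xi$ with a point of $U_i$. Unwinding the recursion shows that $g_q$ uses the true labels only on $U_1\times\dots\times U_q$ and on $U_0^q$. These labels are observed, so $g_q$ is a legitimate output. Let $\mathsf W_m$ be $g_q$, reset to $1$ on $\Delta$.

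Fix $U_0$ such that $\Gamma$ holds, and put $e_i=\mathbb E[\mathcal R(g_i)\mid U_0]$. The function $g_{i-1}$ is determined by $U_0,\dots,U_{i-1}$, so it is independent of $U_i$. Condition on it and apply Lemma 3.2 on almost every line, with
$$
\tau=\mu\{g_{i-1}^{i,a}\ne g^{i,a}\}.
$$
The integral of $\tau$ over $a$ equals $\mathcal R(g_{i-1})$. Therefore
$$
e_0=0,\qquad e_i\le800k\Big(e_{i-1}+\frac{\pi_n}n\Big),
$$
and so $e_q\le q(800k)^q\pi_n/n$. For any $k_0$ and $s>0$, it follows that
$$
\mathbb P\{n\mathcal R(\mathsf W_m)>s\}\le\mathbb P(\Gamma^c)+\mathbb P\{k>k_0\}+\frac{q(800k_0)^q\pi_n}{s}.
$$
Both assertions follow, because $\mathbb P(\Gamma^c)\to0$ and $k$ is bounded in probability. □

For the lower bounds, fix a tree and choose its branch $\omega$ uniformly at random. We distinguish positions in the tree, called *slots*, from the points that occupy them.

- A Littlestone tree has $q$ slots at each depth.
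- A line tree has $q-1$ anchor slots, which we place at depth $0$, and one further slot at each depth.
- A fan tree has $q-1$ anchor slots and $D$ other slots at depth $D$.

The point in a slot of depth $D$ is determined by $\omega_{<D}$. Different slots may hold the same point. Let $\mathcal X_\omega$ be the countable set of points on the branch.

**Lemma 3.3** *There are labellings $g_\omega$ of $\mathcal X_\omega^q$ that extend the labels of the branch and are separable on every finite subset of $\mathcal X_\omega$. The label of each tuple of slots is a Borel function of $\omega$. Moreover, for every finite set $P$ of slots, all labels on $P^q$ can be guessed from $\omega_{<D}$ with failure probability tending to $0$ as $D\to\infty$.*

*Proof* Let $\gamma$ range over the compact space of sign arrays indexed by $q$-tuples of slots. Let $C_D$ be the set of pairs $(\omega,\gamma)$ with the following property: on the slots of depth at most $D$, the array $\gamma$ comes from a separable labelling of their points that extends the labels $\omega_1,\dots,\omega_D$.

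Membership in $C_D$ depends on finitely many coordinates, so $C_D$ is closed. The sets $C_D$ decrease, and feasibility shows that each has a nonempty section above every $\omega$. By compactness, so does their intersection.

Choose the lexicographically least array in each section. This choice is Borel, because the set of $\omega$ whose section contains an array with a prescribed finite prefix is compact. The chosen array defines $g_\omega$.

The labels on $P^q$ form a Borel function of $\omega$ with finitely many values. The last assertion is therefore a consequence of Lévy's zero–one law. □

Extend $g_\omega$ by $1$ outside $\mathcal X_\omega^q$. Any probability weights on the slots induce a measure $\mu_\omega$ on $\mathcal X_\omega$, and $(\mu_\omega,g_\omega)$ is realizable. We generate its sample by drawing slots independently of $\omega$. Any random seed of the learner is drawn together with these slots.

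**Lemma 3.4** *Suppose that $T_k\to\infty$ and that $\mathbb P\{\mathcal R(h_{T_k})\ge\theta_k\}\ge c>0$ for all $k$, where the probability includes the choice of $\omega$. Then, for some fixed $\omega$, we have $\mathbb E\mathcal R(h_{T_k})\ge c\theta_k/2$ for infinitely many $k$.*

*Proof* Put $\Phi_k(\omega)=\mathbb P\{\mathcal R(h_{T_k})\ge\theta_k\mid\omega\}$. The reverse Fatou lemma gives $\mathbb E\limsup_k\Phi_k\ge c$. Hence some $\omega$ satisfies $\Phi_k(\omega)\ge c/2$ infinitely often. □

### 3.2 Proofs of main results

*Proof of Theorem 1* We prove the upper bounds first.

**Upper bounds in (ii) and (iii).** Take $\mathsf W$ from Theorem 4. For each realizable problem it satisfies (2) with some $C$. Apply Lemma 3.2 with $p=q$, $\mathsf A=\mathsf B=\mathsf W$, $\tau=0$ and $n=\lfloor T/(2q+2)\rfloor$. For $n\ge1$ this gives
$$
\mathbb E\mathcal R(h_T)\le\frac{200C}{n}\,\mathbb E\min\{1,n\mathcal R(\mathsf W_n)\}.
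$$
The last expectation is at most $1$, and it tends to $0$ if there is no line tree.

**Upper bound in (i).** Let $\mathsf A$ be the learner of Lemma 3.1(a), and put $\beta_m=\mathbb P\{\mathcal R(\mathsf A_m)>0\}$. Use $n=\lfloor T/(q+1)\rfloor$ training points and $n$ disjoint validation tuples. For each $m\le n$, train $\lfloor n/m\rfloor$ candidates on disjoint blocks of size $m$. Accept $m$ if fewer than a quarter of its candidates make a validation mistake. Return the majority vote of the candidates for the least accepted $m$, or a constant if none is accepted.

Fix $m^*$ with $\beta_{m^*}\le1/8$. By Hoeffding's inequality, each of the following statements fails with probability exponentially small in $n$.

- The value $m^*$ is accepted.
- If $m\le m^*$ and $\beta_m\le3/8$, then more than half of its candidates have error zero.
- If $m\le m^*$ and $\beta_m>3/8$, then $m$ is not accepted.

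For the third statement, choose $\epsilon>0$ with $\mathbb P\{\mathcal R(\mathsf A_m)>\epsilon\}>1/3$. Except with exponentially small probability, more than a quarter of the candidates have error above $\epsilon$. The probability that one of these passes validation is at most $n(1-\epsilon)^n$.

Only finitely many $m$ are involved. When all three statements hold, the returned predictor has error zero.

**Lower bound in (i).** Let $S$ be a finite set with two separable labellings, and let $\mu$ be uniform on $S$. With probability $|S|^{-T}$, all sample points equal one specified point. The learner then receives the same input under both labellings. Hence one of the two problems has expected error at least $|S|^{-T-q}/2$ for infinitely many $T$.

**Lower bound in (iii).** In a line tree, choose depths $D_1<D_2<\cdots$, and let $v_k$ be the slot at depth $D_k$. By Lemma 3.3, we can choose $D_k$ so that the labels among the anchor slots and $v_1,\dots,v_{k-1}$ can be guessed from $\omega_{<D_k}$ with failure probability at most $1/4$.

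Put $T_k=4^k$. Give $v_k$ weight $w_k=1/(4T_k)$, give each anchor slot weight $1/(2q)$, and add the remaining weight to one anchor slot. Since $\sum_{j\ge k}w_j\le2w_k$, a sample of size $T_k$ avoids $v_k,v_{k+1},\dots$ with probability at least $1/2$.

Fix such a sample of slots. If the learner is run on the guessed labels, its prediction at the node of depth $D_k$ is independent of $\omega_{D_k}$. It is therefore wrong with probability $1/2$. With the true labels it is wrong with probability at least $1/4$. Thus
$$
\mathbb P\{\mathcal R(h_{T_k})\ge(2q)^{1-q}w_k\}\ge1/8,
$$
and Lemma 3.4 gives the stated bound.

**Lower bound in (ii).** In a Littlestone tree, choose depths $D_1<D_2<\cdots$. List their slots as $v_1,v_2,\dots$, so that depth $D_k$ contributes the indices
$$
I_k=\{(k-1)q+1,\dots,kq\}.
$$
Choose $D_k$ so that the labels among $v_1,\dots,v_{(k-1)q}$ can be guessed from $\omega_{<D_k}$ with failure probability at most $1/4$.

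Set $T_1=1$ and $w_i=1/(4T_i)$. For $i\ge2$, choose $T_i\ge2T_{i-1}$ so large that
$$
\varepsilon_{T_i}\le\frac{w_{i-1}^{\,q-1}}{64q}. \tag{4}
$$
Give $v_i$ weight $w_i$, and add the remaining weight to $v_1$.

For $i\ge2$, a sample of size $T_i$ lies in $\{v_1,\dots,v_{i-1}\}$ with probability at least $1/2$. Let $S_i$ be a sample of slots conditioned on this event, independent of $\omega$. Let $M_i$ be the event that the learner, run on $S_i$ with the true labels, errs on some tuple formed from $v_1,\dots,v_i$. We claim that
$$
\sum_{i\in I_k}\mathbb P(M_i)\ge\frac14\qquad(k\ge2). \tag{5}
$$

To prove this, start with the guessed labels among $v_1,\dots,v_{(k-1)q}$. For each $i\in I_k$ in increasing order, run the learner on $S_i$ with the current guessed labels. Take its predictions on the tuples from $v_1,\dots,v_i$ as the new guess.

All points involved are determined by $\omega_{<D_k}$. The final guess for the node at depth $D_k$ is therefore independent of $\omega_{D_k}$, and is wrong with probability $1/2$. On the other hand, it is correct whenever the initial guess is correct and no $M_i$ with $i\in I_k$ occurs. This proves (5).

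Choose $i\in I_k$ with $\mathbb P(M_i)\ge1/(4q)$. A misclassified tuple lies outside $\Delta$, so it uses the slot $v_i$ at most once. On $M_i$ the error is thus at least $w_{i-1}^{q-1}w_i$. Removing the conditioning gives
$$
\mathbb P\{\mathcal R(h_{T_i})\ge w_{i-1}^{q-1}w_i\}\ge\frac1{8q}.
$$
By Lemma 3.4 and (4), some fixed problem satisfies, for infinitely many $i$,
$$
\mathbb E\mathcal R(h_{T_i})\ge\frac{w_{i-1}^{q-1}}{64qT_i}\ge\frac{\varepsilon_{T_i}}{T_i}.
$$

**Lower bound in (iv).** Take a fan tree and set $w_1=1/(4q)$. Given $w_k$, choose $T_k$ and then $D_k$, both increasing in $k$, so that
$$
\varepsilon_{T_k}\le\frac{w_k^q}{32},\qquad 2^{T_k^q}e^{-D_k/8}\le\frac12.
$$
Then put $w_{k+1}=\min\{w_k/2,\,1/(4qT_k)\}$. At depth $D_k$, give each anchor slot weight $w_k$ and each other slot weight $w_k/D_k$. These weights sum to at most $1/2$. Put the remainder on a slot of depth $1$.

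With probability at least $1/2$, a sample of size $T_k$ contains no slot deeper than $D_k$. Fix such a sample and fix $\omega_{<D_k}$. The sample points and the node at depth $D_k$ are now determined. There are at most $2^{T_k^q}$ possible label arrays, so the learner has at most that many possible prediction vectors on the node.

The true vector $\omega_{D_k}$ is still uniform. By Hoeffding's inequality and a union bound, with probability at least $1/2$ it differs from every one of these vectors in at least $D_k/4$ places. Hence
$$
\mathbb P\{\mathcal R(h_{T_k})\ge w_k^q/4\}\ge1/4,
$$
and Lemma 3.4 completes the proof. □

*Proof of Corollary 2* No node of a tree contains a pair in $\Delta$, since both labels of every pair must be feasible.

(a) This is the perceptron argument. Suppose that there is a Littlestone tree. At its node $\xi_j$, choose $\omega_j$ so that $\omega_j\langle K_{\xi_j},\sum_{l<j}\omega_lK_{\xi_l}\rangle_K\le0$. Then $\|\sum_{j\le D}\omega_jK_{\xi_j}\|_K\le\kappa\sqrt D$. Feasibility gives $D\le R\kappa\sqrt D$, which fails for large $D$. The upper bound in Theorem 1(i), whose proof does not use nontriviality, now applies.

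(b) A list of labelled pairs outside $\Delta$ is feasible exactly when some $f\in\mathcal H_K$ has the prescribed strict signs. Indeed, since $K_\xi\ne0$ outside $\Delta$, we can perturb such an $f$ to be nonzero on the finitely many other relevant pairs, and then rescale it.

If $\operatorname{rk}(K)=\infty$, the dimensions are unbounded in one of the two directions. For $D=1,2,\dots$, choose $D$ pairs on a line of that direction so that all the vectors $K_\xi$ chosen so far are linearly independent. Every labelling of them is feasible, so they form a fan tree.

If $\operatorname{rk}(K)<\infty$, any $\operatorname{rk}(K)+1$ off-diagonal pairs on a line satisfy a nontrivial relation $\sum_jc_jK_{\xi_j}=0$. The labels $\operatorname{sign}c_j$ are infeasible, so there is no fan tree.

Now suppose that a line $L$ has dimension at least $2$. Since $L\setminus\Delta$ is connected, the map $\xi\mapsto\operatorname{span}K_\xi$ fails to be locally constant at some $\xi_0\in L\setminus\Delta$. Put $u=K_{\xi_0}$, and take a convex relative neighborhood $N\subset L\setminus\Delta$ of $\xi_0$ on which $u>0$. Some $\xi_1\in N$ has $K_{\xi_1}$ not proportional to $K_{\xi_0}$. Choose $v\in\mathcal H_K$ with $v(\xi_0)=0$ and $v(\xi_1)=u(\xi_1)$.

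The continuous function $v/u$ takes every value in $[0,1]$ on $N$. The functions $v-\theta u$ realize all thresholds on this ratio, so bisection on $\theta$ gives a line tree.

Finally, suppose that $\operatorname{rk}(K)=1$. Any two pairs $(a,b)$ and $(a',b')$ outside $\Delta$ are joined along lines through $(a,e)$ and $(a',e)$, where $e\notin\{a,a'\}$. Thus all $K_\xi$ with $\xi\notin\Delta$ are proportional. One label then determines all the others, and there is no Littlestone tree. □

*Proof of Theorem 3* The iterates almost surely stay in a fixed ball. If $\lambda>0$, then $\eta_t\lambda\le1$, and induction gives $\|f_t\|_K\le\kappa/\lambda$. If $\lambda=0$ and $\mathcal E(f^*)=0$, then $\widehat{\mathcal E}^t(f^*)=0$ almost surely, and convexity gives
$$
\|f_{t+1}-f^*\|_K^2\le\|f_t-f^*\|_K^2+\kappa^2\eta_t^2.
$$
Let $\mathcal B$ be a ball containing $f^*$ and all the iterates. Let $G$ bound the norms of the subgradients of $\widehat{\mathcal E}^t_\lambda$ and $\mathcal E_\lambda$ on $\mathcal B$. Every ball of $\mathcal H_K$ is bounded and equicontinuous on the compact set $\mathcal X^2$, and hence totally bounded in the uniform norm.

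*Step 1: large deviations.* We show that, for every $\delta>0$,
$$
\mathbb P\{\mathcal E_\lambda(f_{T+1})>\mathcal E_\lambda(f^*)+2\delta\}\le Ce^{-cT}. \tag{6}
$$
Choose $\zeta>0$ and $\epsilon\in(0,1/2)$ such that
$$
G\sqrt{5\zeta}\le\delta,\qquad 2\alpha\delta\log\frac1{2\epsilon}>\operatorname{diam}(\mathcal B)^2+5\zeta.
$$
Put $t_0=\lceil\epsilon T\rceil$, and assume that $T$ is large.

Let $\mathcal P$ be the set of sequences $(u_t)_{t_0\le t\le T}$ in $\mathcal B$ with $\|u_{t+1}-u_t\|_K\le\alpha G/(\epsilon T)$. It contains the sequence of iterates and all constant sequences. At any fixed accuracy, $\mathcal P$ has a net in the norm $\max_t\|u_t\|_\infty$ whose size is bounded independently of $T$. To obtain one, divide the time interval into a bounded number of short pieces, and use sequences that are constant on each piece with values in a finite net of $\mathcal B$.

For a fixed sequence in $\mathcal B$ and $t_0\le s\le T$, put
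$$
Z_s(u)=\sum_{t=s}^T\eta_t\big(\widehat{\mathcal E}^t(u_t)-\mathcal E(u_t)\big).
$$
This variable has mean zero and is $2\alpha/\epsilon$-Lipschitz in the above norm. If $M$ bounds the hinge loss on $\mathcal B$, replacing one example changes it by at most
$$
\frac{\alpha M}{t_0}+\sum_{t\ge t_0}\frac{\alpha M}{t(t-1)}=O(1/T).
$$
Apply McDiarmid's inequality and take a union bound over the net and over $s$. Except with exponentially small probability, $|Z_s(u)|\le\zeta$ for all $u\in\mathcal P$ and all $s$.

On this event, summing the subgradient inequality gives, for every $v\in\mathcal B$ and $t_0\le s\le T$,
$$
\|f_{T+1}-v\|_K^2\le\|f_s-v\|_K^2-2\sum_{t=s}^T\eta_t\big(\mathcal E_\lambda(f_t)-\mathcal E_\lambda(v)\big)+5\zeta. \tag{7}
$$
Here we used $G^2\sum_{t\ge t_0}\eta_t^2\le\zeta$.

First take $v=f^*$ and $s=t_0$. Since $\sum_{t=t_0}^T\eta_t\ge\alpha\log(1/(2\epsilon))$, some $t\in[t_0,T]$ must satisfy $\mathcal E_\lambda(f_t)\le\mathcal E_\lambda(f^*)+\delta$. Now let $s$ be the last such index, and take $v=f_s$. Every term of the sum in (7) is nonnegative, so $\|f_{T+1}-f_s\|_K^2\le5\zeta$. By the choice of $\zeta$, this proves (6).

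*Step 2: a gap.* We show that each ball $\mathcal B'\subset\mathcal H_K$ has a constant $\gamma(\mathcal B')>0$ such that
$$
f\in\mathcal B',\quad\mathcal R_\rho(f)>\mathcal R_\rho(f_c)\quad\Longrightarrow\quad\mathcal E(f)-\mathcal E(f_c)\ge\gamma(\mathcal B'). \tag{8}
$$
Let $\nu$ have density $|f_\rho|$ with respect to the law of $(x,x')$. Conditioning on $(x,x')$ and using $(1-u)_++(1+u)_+\ge2$ gives
$$
\mathcal R_\rho(f)-\mathcal R_\rho(f_c)=\nu\{\operatorname{sign}f\ne f_c\},\qquad 
\mathcal E(f)-\mathcal E(f_c)\ge\int(1-f_cf)_+\,d\nu.
$$
Partition $\mathcal X^2$ into finitely many Borel cells on which $f_c$ is constant and every $f\in\mathcal B'$ oscillates by at most $1/2$. If $f$ has positive excess error, some cell of positive $\nu$-measure contains a point with $f_cf\le0$. Then $f_cf\le1/2$ on that whole cell. So (8) holds with $\gamma(\mathcal B')$ equal to half the least positive measure of a cell. If $\nu=0$, (8) holds trivially.

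*Step 3: conclusion.* For $\lambda=0$, apply (6) with $2\delta<\gamma(\mathcal B)$ and use (8).

For $\lambda>0$, put $Q=\|f^*\|_K^2+1$, $\mathcal B'=\{f:\|f\|_K^2\le Q\}$ and $\lambda_0=\gamma(\mathcal B')/Q$. Apply (6) with $\delta=\lambda/4$. Except with exponentially small probability,
$$
\mathcal E(f_{T+1})-\mathcal E(f_c)+\frac\lambda2\|f_{T+1}\|_K^2\le\frac{\lambda Q}2<\gamma(\mathcal B').
$$
Thus $f_{T+1}\in\mathcal B'$, and (8) shows that its excess misclassification error is zero. □

## 4 Conclusion

For noise-free labels, we determined the optimal distribution-dependent rate of every nontrivial measurable class of pairwise or higher-order hypotheses. There are four possibilities, and exponential convergence is possible exactly when the class has no Littlestone tree. We also showed that algorithm (1) converges exponentially in misclassification error under the conditions of Theorem 3.

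Several questions remain. The learners in Theorem 1 use strategies for infinite games and may store the whole sample, so it is natural to ask which rates can be attained by efficient updates. Under arbitrary label noise, we do not know whether the absence of a fan tree gives excess error $o(T^{-1/2})$, as the univariate result [10] suggests. Finally, the proof of Theorem 4 loses a factor $800k$ in each coordinate, and the correct dependence on the order $q$ is open.
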